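# The Optimal Accuracy of Vector Diffusion Through Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landmark Accelerated Vector Diffusion Maps (LA-VDM) approximate the heat semigroup of a connection Laplacian by transporting every vector through one of $m$ landmarks. We determine how accurate such a method can be when the landmarks, the nonnegative affinities and the normalization are all free. In dimension $d\ge2$ the optimal worst-case error is of order $m^{-4/d}$, with no logarithmic factor. The lower bound comes from an exact identity for two-step parallel transport on spheres, which the heat semigroup violates. The upper bound holds for every metric connection over every closed manifold. It is reached by displacing each landmark from the center of its kernel, which makes the diffusion second-order accurate. For a curved connection, no weights make vanilla vector diffusion maps second-order accurate on both functions and sections. For flat connections every polynomial rate is attainable.

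## 1. Introduction

In many datasets, two samples can be compared only after they are aligned. Two images, for example, may agree up to a rotation, and that rotation is as informative as their distance. When the data lie on a manifold, the alignments are modeled by parallel transport in a vector bundle. Vector diffusion maps (VDM) [9] average the transported vectors. Powers of the resulting matrix approximate the heat semigroup of the connection Laplacian, and they define the embedding.

The eigendecomposition in VDM is expensive. Building on the scalar algorithm ROSELAND [8], Tsui, Wu, Wu and Yeh [10] proposed LA-VDM, in which a vector travels from one data point to another through one of $m$ landmarks. For random landmarks and bandwidth $\epsilon$, their Theorems 3.9 and 3.14 bound the pointwise error in the generator by $\epsilon^{1/2}+m^{-1/2}\epsilon^{-d/4-1}$, up to a logarithm. The best bandwidth gives $m^{-1/(d+6)}$.

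It is natural to ask how much better landmarks and better weights could do. The difficulty is that the detour through a landmark changes the transported vector when the connection is curved. In [10] this holonomy is treated as an error. However, the heat semigroup transports along Brownian paths, which have holonomy too. What matters is how well a path with one corner can imitate them.

Our contribution is to show that it can do so to second order in the time step, and no further. First, we give explicit bundles in every dimension $d\ge2$ on which every landmark scheme has error at least $cm^{-4/d}$. Nothing is assumed about the data, the positions of the landmarks, or the shape of the affinities. Second, on every closed manifold we construct one scheme with error $O(m^{-4/d})$ for all connections, both in the semigroup and in the eigenpairs. Its weights are designed from the metric, and we do not study their estimation from samples.

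Several earlier ideas enter. Wormell and Reich [12] obtained second-order bias for scalar diffusion maps on flat tori by a doubly stochastic normalization. Ninomiya and Ninomiya [7] showed that two flows with correlated Gaussian increments approximate a stochastic differential equation to weak order two. In flat space, our two transport legs have exactly the covariance of their Theorem 1.6 with $u=3/4$. They also remark that, for Gaussian increments and free vector fields, one flow cannot give order two and three flows cannot give order three. Our obstruction concerns one fixed bundle, arbitrary weights, and the number of landmarks. The discretization uses positive quadrature on scattered points, as in [6], and Carathéodory reduction, as in [5]. The spectral argument follows the interpolation method of [1].

Section 2 defines landmark schemes and describes the construction. Section 3 states the results, and Section 4 illustrates them in closed form. Background and proofs are in Sections SI.1 and SI.2.

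## 2. Landmark Schemes and Displaced Landmarks

Let $\mathcal E$ be a vector bundle over a manifold $\mathcal M$. Write $P_y^x:\mathcal E_y\to\mathcal E_x$ for parallel transport along a minimizing geodesic. At the cut locus we make any Borel choice of geodesic with $P_x^y=(P_y^x)^{-1}$.

### 2.1 Review of VDM and LA-VDM

Given a point cloud $\mathcal X=\{x_i\}_{i=1}^n$, VDM replaces $X(x_i)$ by a weighted average of the vectors $P_{x_j}^{x_i}X(x_j)$. LA-VDM takes landmarks $z_1,\dots,z_m$ and uses

$$
TX(x_i)=\frac1{D_i}\sum_{k,j}a_k(x_i)a_k(x_j)\,P_{z_k}^{x_i}P_{x_j}^{z_k}X(x_j),\qquad D_i=\sum_{k,j}a_k(x_i)a_k(x_j).\tag{2.1}
$$

Here $a_k(x_i)$ is a radial kernel centered at $z_k$, multiplied by normalizing factors with exponents $\alpha$ and $\beta$.

### 2.2 General landmark schemes

**Definition 2.1.** A *landmark scheme* of size $m$ consists of a probability measure $\pi$ on $\mathcal M$, points $z_1,\dots,z_m$ (repetitions allowed), and Borel functions $\phi_k\ge0$ with $\sum_k\phi_k=1$ and $\pi_k:=\int\phi_k\,d\pi>0$. Its operator is

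$$
TX(x)=\sum_{k=1}^m\frac{\phi_k(x)}{\pi_k}\int\phi_k(y)\,P_{z_k}^xP_y^{z_k}X(y)\,d\pi(y).\tag{2.2}
$$

This covers (2.1) for arbitrary nonnegative $a_k$. Indeed, take $\pi(x_i)\propto D_i$ and $\phi_k(x_i)=a_k(x_i)\sum_ja_k(x_j)/D_i$. It covers the integral operator $T_{\epsilon,\beta,\alpha}$ of [10] in the same way once the landmark distribution is finitely supported.

The operator $T$ is a contraction in the supremum norm. It is self-adjoint on $L^2(\pi)$, and

$$
\langle X,TX\rangle_\pi=\sum_k\pi_k^{-1}\Big|\int\phi_k(y)P_y^{z_k}X(y)\,d\pi(y)\Big|^2.
$$

Hence $0\le T\le I$ by the Cauchy–Schwarz inequality.

### 2.3 Proposed displaced landmarks

In LA-VDM a landmark is both the center of a kernel and the point through which vectors travel. We separate these roles. For a time step $t$, Section SI.2.3 constructs:

1. probability measures $\pi$ and $\omega$ on $\mathcal X$, where $\omega$ has $O(t^{-d/2})$ atoms, called *centers*;
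2. a positive symmetric affinity $W_{t/2}$, stochastic with respect to both measures, which imitates scalar heat flow for time $t/2$;
3. for each center $w$, a probability measure $\gamma_w$ on boundedly many data points, which imitates scalar heat flow from $w$ for time $t/4$.

Each pair $(w,z)$ with $\omega(w)\gamma_w(z)>0$ gives one landmark, located at $z$, with

$$
\phi_{(w,z)}(x)=W_{t/2}(x,w)\,\omega(w)\,\gamma_w(z).\tag{2.3}
$$

The displacement has half the variance of the kernel. It has no effect on scalar functions.

### 2.4 Computational complexity

Once the weights are given, the eigenpairs of $T$ come from the singular value decomposition of the block matrix with entries $\pi(x_i)^{1/2}\phi_k(x_i)\pi_k^{-1/2}P_{z_k}^{x_i}$. This costs $O(nm^2)$, as for LA-VDM.

## 3. Asymptotic Behavior of Landmark Schemes under the Manifold Setup

### 3.1 Mathematical model and error

**Assumption 3.1.** $\mathcal M\subset\mathbb R^p$ is a smooth, closed, connected $d$-dimensional submanifold with the induced metric. Its volume measure $dV$ is normalized to mass one. The bundle $\mathcal E$ has a smooth metric connection with curvature $F$.

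Put $\Delta_{\mathcal E}=-\nabla^*\nabla$ and $H_t=e^{t\Delta_{\mathcal E}}$. On functions we write $\Delta$ and again $H_t$. An *eigensection* with eigenvalue $\lambda$ satisfies $-\Delta_{\mathcal E}X=\lambda X$. Constants $c,C>0$ may change from line to line and never depend on $m$, $t$ or the point cloud.

Suppose that $N\ge1$ steps of $T$ represent one unit of time. We measure the error by

$$
\operatorname{Err}(T,N)=\sup\|T^NX-H_1X\|_{L^2(\pi)},
$$

where $X$ ranges over eigensections with eigenvalue at most $2d+4$ and $\|X\|_{L^2(dV)}=1$. This is a weak criterion: it tests finitely many eigenspaces, at one time, on the data only.

### 3.2 An exact identity for double parallel transport

We consider three models. Here $\mathbb R$ denotes the trivial flat line bundle, so a summand $\mathbb R$ means that the same weights also diffuse functions.

- **(M1)** $\mathcal M=S^d$ with $d\ge3$, and $\mathcal E=\mathbb R\oplus TS^d$ with the Levi-Civita connection.
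- **(M2)** $\mathcal M=S^{d-1}\times S^1$ with $d\ge4$, and $\mathcal E=T\mathcal M$ with the Levi-Civita connection.
- **(M3)** $\mathcal M=S^2$, the unit imaginary quaternions, and $\mathcal E=\mathbb R\oplus\mathbb H$. On $\mathbb H$ the connection at $x$ is $\nabla_vX=\partial_vX+xvX$, with quaternion products.

**Lemma 3.2.** *In each model there are finitely many eigensections $X_i$, with eigenvalues $\nu_i\le2d+4$, and real numbers $c_i$ such that*

$$
\sum_ic_i\langle X_i(x),P_z^xP_y^zX_i(y)\rangle=0\qquad\text{for all }x,y,z\in\mathcal M.\tag{3.1}
$$

*On the other hand, $\kappa(t):=\sum_ic_ie^{-t\nu_i}|X_i(x)|^2$ is independent of $x$, and $\kappa(t)\ge ct^3$ for $0<t\le1$.*

On $S^3$ the statement is especially simple. The gradients of the coordinates, the Killing fields and the coordinates have eigenvalues $1$, $2$ and $3$. Let $\bar\tau_1,\bar\tau_2,\bar\tau_3$ be the quotients $\sum\langle X,TX\rangle_\pi/\sum\|X\|_\pi^2$ over these three families. Every landmark scheme satisfies

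$$
1-3\bar\tau_1+3\bar\tau_2-\bar\tau_3=0,
$$

whereas the same expression for $H_t$ equals $(1-e^{-t})^3$.

### 3.3 Lower bound

**Theorem 3.3.** *In each of (M1)–(M3) there is $c>0$ such that, for every landmark scheme of size $m$ and every real $N\ge1$,*

$$
\operatorname{Err}(T,N)\ge c\,\big(N^{-2}+m^{-4/d}\big).
$$

The theorem also limits the recovery of eigenpairs. Suppose each normalized eigensection with $\lambda\le2d+4$ lies within $\delta\le1$, in $L^2(\pi)$, of the span of those eigenvectors of $T$ whose eigenvalues $\tau$ satisfy $|N\log\tau+\lambda|\le\delta$. Then $\operatorname{Err}(T,N)\le C\delta$, so $\delta\ge cm^{-4/d}$.

### 3.4 Bias analysis

**Definition 3.4.** Let $r\ge2$ be an integer and $0\le s\le t\le1$. A Markov kernel $Q$ on $\mathcal M$ is an *$s$-step of order $r$* if

$$
\Big\|Qf-\sum_{i=0}^r\frac{s^i}{i!}\Delta^if\Big\|_\infty\le Ct^{r+1}\|f\|_{C^{2r+2}}\qquad\text{for all }f\in C^{2r+2}(\mathcal M).
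$$

In an orthonormal basis of the tangent space, define

$$
J_j=\sum_i\nabla_iF_{ij},\qquad \mathcal DX=\frac23\sum_jJ_j\nabla_jX+\frac12\sum_{i,j}F_{ij}^2X.
$$

**Theorem 3.5.** *Fix $\sigma\in[0,1]$. Draw $w$ from $x$ by a $t/2$-step. Given $w$, independently draw $y$ by a $t/2$-step and $z$ by a $\sigma t$-step. If all three steps have order $2$, then, uniformly in $x$,*

$$
\mathbb E\big[P_z^xP_y^zX(y)\big]=H_tX(x)+\Big(\sigma-\frac14\Big)t^2\,\mathcal DX(x)+O\big(t^3\|X\|_{C^{10}}\big).
$$

Thus the single choice $\sigma=1/4$ removes the second-order defect of every connection. The next proposition shows that the existing algorithms do have such a defect.

**Proposition 3.6.** *Suppose $F(x)\ne0$. Choose a unit vector $e\in\mathcal E_x$ with $b:=\sum_{i,j}|F_{ij}e|^2>0$. Let $\chi$ be a smooth cutoff supported in a normal ball at $x$ and equal to $1$ near $x$. Put $X(y)=\chi(y)P_x^ye$ and $\Theta(T)=T\chi(x)-\langle e,TX(x)\rangle$. Then:*

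1. *$\Theta(H_t)=\frac b4t^2+O(t^3)$.*
2. *$\Theta(T)=0$ for vanilla VDM with arbitrary real weights.*
3. *Under the assumptions of [10], $\Theta(T_{\epsilon,\beta,\alpha})=\frac b8t^2+o(t^2)$. Here $t=\frac\epsilon d\int_{\mathbb R^d}|u|^2K(|u|)\,du$ is the time step of the normalized kernel $K$.*

In words, curvature damps a diffusing vector. VDM reproduces none of this damping, LA-VDM reproduces half, and displaced landmarks reproduce all of it to leading order.

### 3.5 Upper bound

The *fill distance* of $\mathcal X$ is $\sup_{x\in\mathcal M}\operatorname{dist}(x,\mathcal X)$.

**Theorem 3.7.** *There is $c_0>0$, depending only on $\mathcal M$, with the following property. Let $m$ be large, and let $\mathcal X$ be a finite set with fill distance at most $c_0m^{-1/d}$. There are an integer $N\asymp m^{2/d}$ and a landmark scheme of size at most $m$, with $\operatorname{supp}\pi=\mathcal X$ and landmarks in $\mathcal X$, such that for every $\mathcal E$:*

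1. *$\|T^NX-H_1X\|_\infty\le C_X\,m^{-4/d}$ for each smooth section $X$.*
2. *Let $\tau_1\ge\tau_2\ge\cdots$ and $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $T$ and $-\Delta_{\mathcal E}$. For each $j$ and all large $m$,*
$$|N\log\tau_j+\lambda_j|\le C_j\,m^{-4/d}.$$
*Every unit eigenvector for $\tau_j$ is within $C_jm^{-4/d}$, in $L^2(\pi)$, of an eigensection for $\lambda_j$.*

*For every integer $r\ge2$, with $c_0$ depending also on $r$, there is such a scheme satisfying $\|T^NX-H_1X\|_\infty\le C_Xm^{-2r/d}$ for every flat $\mathcal E$.*

For $n$ independent samples from a density bounded below, the fill distance is $O((\log n/n)^{1/d})$ with high probability. The theorem then applies whenever $m\le cn/\log n$.

**Corollary 3.8.** *In (M1)–(M3), the infimum of $\operatorname{Err}(T,N)$ over all $N\ge1$ and all schemes of size at most $m$ is of exact order $m^{-4/d}$.*

**Remark 3.9.** The lower bound is a worst-case statement, and we do not claim it for every curved bundle. It concerns powers of $T$, which define the embedding. Signed affinities and other post-processing of the spectrum lie outside it.

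## 4. An Exactly Solvable Example

This noncompact example checks the constant $1/4$ and is not used in the proofs. Take the complex line bundle over $\mathbb R^2$ with constant curvature $iB$, $B>0$, and use exact Gaussian steps in Theorem 3.5.

Given $x$ and $y$, the landmark is Gaussian about their midpoint with covariance $(\frac12+2\sigma)tI$. The holonomy is $e^{iB\cdot\text{area}}$ for the signed area of the triangle. Its mean is therefore $\exp(-(1+4\sigma)B^2t|x-y|^2/16)$.

In the radial frame at $x$, the lowest eigensections have the form $f(v)e^{-B|v|^2/4}$, with $f$ holomorphic for a suitable orientation. Their eigenvalue is $B$. By the mean value property, the landmark operator multiplies them by

$$
\tau=\Big(1+Bt+\frac{1+4\sigma}4B^2t^2\Big)^{-1}.
$$

For VDM the holonomy factor is absent.

| Method | $1/\tau$ | Leading error of $-t^{-1}\log\tau$ |
|---|---|---|
| VDM | $1+Bt$ | $-B^2t/2$ |
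| LA-VDM, $\sigma=0$ | $1+Bt+B^2t^2/4$ | $-B^2t/4$ |
| Displaced, $\sigma=1/4$ | $1+Bt+B^2t^2/2$ | $-B^3t^2/6$ |
| Heat semigroup | $e^{Bt}$ | $0$ |

## SI.1. Background from Differential Geometry

**Heat kernel.** Let $h_u(x,y)$ be the scalar heat kernel and $\varrho=\operatorname{dist}(x,y)$. For $0<u\le1$, the standard Gaussian estimates [2, 4] are

$$
h_u+\sqrt u\,|\nabla_yh_u|\le Cu^{-d/2}e^{-\varrho^2/(Cu)},\qquad h_u\ge C^{-1}u^{-d/2}e^{-C\varrho^2/u}.
$$

Also, $h_u\to1$ exponentially fast in $C^1$ as $u\to\infty$. Hence there is $L\ge2$ such that

$$
h_u+\sqrt u\,|\nabla_yh_u|\le C\,h_{Lu}\qquad\text{for all }u>0.\tag{SI.1}
$$

The semigroup $H_u$ contracts the supremum norm on functions and on sections. Its Taylor remainder after order $r$ is thus at most $u^{r+1}\|\Delta_{\mathcal E}^{r+1}X\|_\infty$.

**Radial frame.** Fix $x$, take normal coordinates $u$, and identify nearby fibers with $\mathcal E_x$ by $P_y^x$; see [3, Chapter 1]. Write $\nabla=d+A$ and sum over repeated indices. Then $u^iA_i(u)=0$ and

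$$
A_i(u)=\int_0^1sF_{ji}(su)u^j\,ds=\tfrac12F_{ji}u^j+\tfrac13\nabla_kF_{ji}\,u^ju^k+O(|u|^3),\tag{SI.2}
$$

with coefficients evaluated at $x$. With $\Delta$ acting on components and $A\cdot A=g^{ij}A_iA_j$,

$$
\Delta_{\mathcal E}X=\Delta X+2g^{ij}A_i\partial_jX+(\operatorname{div}A+A\cdot A)X.\tag{SI.3}
$$

By (SI.2), $\operatorname{div}A=-\frac13J_ju^j+O(|u|^2)$. In particular, $\Delta_{\mathcal E}X(x)=\Delta X(x)$.

The flux of $A$ through each small geodesic sphere about $x$ vanishes. So $\operatorname{div}A$ has integral zero over each small ball about $x$, and expanding in the radius gives $\Delta\operatorname{div}A(x)=0$. Together with (SI.2), this gives at $x$

$$
\Delta(2g^{ij}A_i\partial_jX)=\tfrac43J_j\nabla_jX,\quad
\Delta\big((\operatorname{div}A)X\big)=-\tfrac23J_j\nabla_jX,\quad
\Delta(A\cdot A\,X)=\tfrac12F_{ij}F_{ij}X.\tag{SI.4}
$$

Applying $\Delta$ to (SI.3), we obtain

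$$
\Delta^2X(x)=\Delta_{\mathcal E}^2X(x)-\mathcal DX(x).\tag{SI.5}
$$

**Holonomy.** Let $z=\exp_xu$ and $y=\exp_xv$, and write $P_z^xP_y^zP_x^y=e^{\Omega(u,v)}$. Reversing the loop gives $\Omega(v,u)=-\Omega(u,v)$. With $\rho=|u|+|v|$,

$$
\Omega(u,v)=\tfrac12F(u,v)+\tfrac16(\nabla_{u+v}F)(u,v)+O(\rho^4).\tag{SI.6}
$$

Indeed, $\Omega$ is the integral of $A$ along the geodesic from $z$ to $y$, up to $O(\rho^4)$. That geodesic is $O(\rho^3)$-close in $C^1$ to the coordinate segment, and integrating (SI.2) along the segment gives (SI.6). For the tangent bundle this formula appears in [11].

Lemma 3.3 of [10] asserts that double and direct transport differ by $O(\epsilon^{3/2})$ when $\rho=O(\sqrt\epsilon)$. By (SI.6), the difference is in general of order $\epsilon$, although its leading term averages to zero. We do not use that lemma.

## SI.2. Proofs of the Main Results

### SI.2.1 Proof of Lemma 3.2

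Put $\xi=\langle x,y\rangle$.

**Model (M1).** Transport along a great-circle arc is the restriction of a rotation in the plane of that circle. Our two planes both contain $z$, so they lie in a three-dimensional subspace. The product $R$ of the two rotations is therefore a rotation in a single plane, and $Ry=x$.

Thus $S=2I-R-R^\top$ is a multiple of a rank-two projection, and $S^2=\frac12(\operatorname{tr}S)S$. We have $\langle x,Rx\rangle=\xi$ and $\langle x,R^2x\rangle=\langle y,Rx\rangle$. Evaluating the two quadratic forms at $x$ gives

$$
3-4\xi+\langle y,Rx\rangle=(1-\xi)(d+1-\operatorname{tr}R).
$$

The matrix $G=R-xy^\top$ equals $P_z^xP_y^z$ on $T_yS^d$ and kills $y$. Substituting it yields

$$
(d-2)(1-\xi)-\operatorname{tr}G+\big(\xi\operatorname{tr}G-\langle y,Gx\rangle\big)=0.\tag{SI.7}
$$

The constant function has eigenvalue $0$, and the coordinates $x^a$ have eigenvalue $d$. The fields $V_a=e_a-x^ax$ satisfy $\nabla_vV_a=-x^av$, so they have eigenvalue $1$. The Killing fields $Z_{ab}=x^ae_b-x^be_a$ have eigenvalue $d-1$, by the identity $\nabla^*\nabla Z=\operatorname{Ric}Z$. Direct expansion gives

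$$
\sum_a\langle V_a(x),GV_a(y)\rangle=\operatorname{tr}G,\qquad
\sum_{a<b}\langle Z_{ab}(x),GZ_{ab}(y)\rangle=\xi\operatorname{tr}G-\langle y,Gx\rangle.
$$

Since $\xi=\sum_ax^ay^a$, equation (SI.7) has the form (3.1). Moreover, $\sum_a|V_a|^2=\sum_{a<b}|Z_{ab}|^2=d$, so

$$
\kappa(t)=(d-2)(1-e^{-dt})-de^{-t}+de^{-(d-1)t}
=2e^{-dt/2}\Big[(d-2)\sinh\frac{dt}2-d\sinh\frac{(d-2)t}2\Big].
$$

All Taylor coefficients of the bracket are nonnegative. Its cubic term gives $\kappa(t)\ge\binom d3t^3e^{-dt/2}$.

**Model (M2).** The tangent bundle, with its connection, is the pullback of $\mathbb R\oplus TS^{d-1}$. Minimizing geodesics project to minimizing geodesics, and eigensections pull back to eigensections. So we pull back the identity for $S^{d-1}$.

**Model (M3).** Along a unit-speed geodesic $\gamma$ starting at $y$, the product $\gamma\dot\gamma$ is a constant imaginary unit $\mathbf n$. Transport is left multiplication by $e^{-s\mathbf n}=-y\gamma(s)$. Hence $P_z^xP_y^z$ is left multiplication by $q=zxyz$, and

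$$
\operatorname{Re}q=\operatorname{Re}(xyz^2)=\xi.\tag{SI.8}
$$

For an orthonormal tangent basis $e_1,e_2$, the Laplacian on the summand $\mathbb H$ is

$$
\Delta_{\mathcal E}X=\Delta X+2\sum_{i=1}^2xe_i\,\partial_{e_i}X-2X.
$$

For a real-linear map $X:\mathbb R^3\to\mathbb H$, put $DX=\mathbf iX(\mathbf i)+\mathbf jX(\mathbf j)+\mathbf kX(\mathbf k)$. Then $\sum_ie_iX(e_i)=DX-xX(x)$, so $\Delta_{\mathcal E}X=-2X+2x\,DX$.

The twelve-dimensional space of linear maps therefore splits into two eigenspaces. The maps $x\mapsto xa$, $a\in\mathbb H$, have eigenvalue $8$. Their Hilbert–Schmidt orthogonal complement is $\ker D$, which has eigenvalue $2$. Choose a Hilbert–Schmidt orthonormal basis $(X_i)$ adapted to this splitting. The first part contributes $4/3$ to $\sum_i|X_i(x)|^2=4$, so the second contributes $8/3$.

The sum $\sum_i\langle X_i(x),qX_i(y)\rangle$ does not depend on the orthonormal basis. In the coordinate basis it equals $4\xi\operatorname{Re}q$, which is $4\xi^2$ by (SI.8). By the addition theorem, $\xi^2=\frac13+\sum_lY_l(x)Y_l(y)$ for spherical harmonics $Y_l$ of eigenvalue $6$ with $\sum_lY_l^2=\frac23$. Thus

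$$
\frac13+\sum_lY_l(x)Y_l(y)-\frac14\sum_i\langle X_i(x),qX_i(y)\rangle=0.
$$

This is (3.1), with

$$
\kappa(t)=\tfrac13+\tfrac23e^{-6t}-\tfrac23e^{-2t}-\tfrac13e^{-8t}=\tfrac13(1-e^{-2t})^3(1+e^{-2t}).\qquad\square
$$

### SI.2.2 Proof of Theorem 3.3

Put $\delta=\operatorname{Err}(T,N)$ and $t=1/N$. We may assume that $\delta$ is smaller than a fixed constant.

**Step 1: from $N$ steps to fewer.** Let $a\in[0,1]$, $b\in[e^{-2d-4},1]$ and $\theta\in(0,1]$. Then

$$
|a^\theta-b^\theta|\le C\big(\theta|a-b|+|a-b|^2\big).
$$

For $a\ge b/2$ this follows from the mean value theorem, and otherwise $|a-b|$ is bounded below.

Let $X$ be a normalized eigensection with $\lambda\le2d+4$, so that $\|X\|_\pi\le\|X\|_\infty\le C$. Apply the inequality in the spectral decomposition of $T$, with $a=\tau^N$ and $b=e^{-\lambda}$. We get

$$
|\langle X,(T-e^{-t\lambda})X\rangle_\pi|\le C(t\delta+\delta^2),\qquad
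\|T^\ell X-H_{\ell t}X\|_\pi\le C\delta\quad(1\le\ell\le N).\tag{SI.9}
$$

**Step 2: curvature forces a small time step.** Averaging (3.1) with the weights in (2.2) gives $\sum_ic_i\langle X_i,TX_i\rangle_\pi=0$. By (SI.9),

$$
ct^3\le\kappa(t)\le C(t\delta+\delta^2).
$$

Since $t\le1$, it follows that $\delta\ge ct^2$. This is the first half of the theorem.

Now put $\ell=\lceil\sqrt\delta/t\rceil$ and $s=\ell t$. Then

$$
\sqrt\delta\le s\le C\sqrt\delta\le1.
$$

It remains to prove that $s\ge cm^{-2/d}$.

**Step 3: $\pi$ is almost invariant under heat flow.** Each model has a summand $\mathbb R$. On it, $T$ is a Markov operator with invariant measure $\pi$. Each ambient monomial $\psi$ of degree at most two is a sum of eigenfunctions with eigenvalues at most $2d+4$. By (SI.9), the function

$$
E(x)=\sum_\psi|T^\ell\psi(x)-H_s\psi(x)|
$$

satisfies $\int E\,d\pi\le Cs^2$.

Since $\mathcal M$ lies on a sphere, $|x-y|^4$ is a quadratic polynomial in $y\in\mathcal M$. Its average under $H_s$ from $x$ is $O(s^2)$. Its average under $T^\ell$ is therefore at most $C(s^2+E(x))$.

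Given $f\in C^3(\mathcal M)$, extend it to $\mathbb R^p$ and subtract its quadratic Taylor polynomial at $x$. The remainder is at most $C\|f\|_{C^3}|x-y|^3$, and $|x-y|^3\le s^{3/2}+s^{-1/2}|x-y|^4$. Hence

$$
|T^\ell f(x)-H_sf(x)|\le C\|f\|_{C^3}\big(s^{3/2}+s^{-1/2}E(x)\big).
$$

Integrating against the invariant measure gives

$$
\Big|\int(H_sf-f)\,d\pi\Big|\le Cs^{3/2}\|f\|_{C^3}.\tag{SI.10}
$$

**Step 4: $\pi$ concentrates near $m$ points.** Let $\bar y_k=\pi_k^{-1}\int y\,\phi_k(y)\,d\pi(y)\in\mathbb R^p$. By (SI.9),

$$
\int\min_k|x-\bar y_k|^2\,d\pi\le\sum_k\int\phi_k|x-\bar y_k|^2\,d\pi=\sum_a\langle x^a,(I-T)x^a\rangle_\pi\le C(t+\delta)\le Cs.
$$

Put $\rho=R\sqrt s$, where $R\ge1$ is a constant fixed below. We may assume $\rho\le1$. Mollify the indicator of the $2\rho$-neighborhood of $\{\bar y_k\}$ at scale $\rho$. The resulting function $0\le g\le1$ equals $1$ on the $\rho$-neighborhood, and it satisfies

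$$
\int g\,d\pi\ge1-CR^{-2},\qquad\int g\,dV\le Cm\rho^d,\qquad\|g\|_{C^3}\le C\rho^{-3}.
$$

**Step 5: comparison.** In our models, the Killing fields span every tangent space and commute with $H_u$. Together with (SI.1), this gives $\|H_ug\|_{C^3}\le C\min(\rho^{-3},u^{-3/2})$ for $0\le u\le2$.

Let $j_0=\lceil1/s\rceil$. Sum (SI.10) over the functions $f=H_{js}g$ with $0\le j<j_0$:

$$
\Big|\int(H_{j_0s}g-g)\,d\pi\Big|\le C\sum_{j\ge0}\min(R^{-3},j^{-3/2})\le\frac CR.
$$

Since $j_0s\ge1$, we have $H_{j_0s}g\le C\int g\,dV$. Therefore

$$
1-C/R\le CmR^ds^{d/2}.
$$

Fix $R$ so that $C/R\le\frac12$. Then $s\ge cm^{-2/d}$, and so $\delta\ge cm^{-4/d}$. $\square$

### SI.2.3 Construction of the weights

Fix $r\ge2$. In its tails, the heat kernel varies by large factors across cells of size comparable to $\sqrt t$. We first give it heavier tails without changing its low moments. This is what avoids logarithmic losses.

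**Lemma SI.1.** *For $0<s\le t\le1$ there is a positive symmetric $C^1$ kernel $\tilde h_s$ such that $\tilde h_s(x,y)\,dV(y)$ is an $s$-step of order $r$ and $|\nabla_y\tilde h_s|\le Cs^{-1/2}\tilde h_s$.*

*Proof.* With $L$ from (SI.1), put $\tilde h_s=\sum_{j\ge-r}\mu_jh_{L^js}$, where $\mu_j=\theta L^{-(r+2)j}$ for $j\ge1$. Determine $\mu_{-r},\dots,\mu_0$ from the Vandermonde system

$$
\sum_{j\ge-r}\mu_jL^{ij}=1,\qquad i=0,\dots,r.
$$

Its solution is $(0,\dots,0,1)+O(\theta)$. By (SI.1), $h_{L^js}\le Ch_s$ for $-r\le j\le0$. For a small fixed $\theta>0$ we therefore have

$$
\tilde h_s\ge\tfrac12h_s+\sum_{j\ge1}\mu_jh_{L^js}>0.
$$

Using (SI.1) again, and $\mu_j=L^{r+2}\mu_{j+1}$ for $j\ge1$,

$$
\sqrt s\,|\nabla_y\tilde h_s|\le C\sum_{j\ge-r}|\mu_j|h_{L^{j+1}s}\le C\tilde h_s.
$$

Finally, expand each $H_{L^js}f$ to order $r$. The moment equations give the required polynomial. The remainders sum to $O(s^{r+1}\|f\|_{C^{2r+2}})$, because $\sum_j|\mu_j|L^{(r+1)j}<\infty$. $\square$

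**Lemma SI.2.** *There is $\eta>0$ such that, for small $t$ and every finite $\mathcal X$ with fill distance at most $\eta^2\sqrt t$, the following exist:*

1. *probability measures $\pi$ and $\omega$ on $\mathcal X$, where $\pi$ has full support and $\omega$ has at most $Ct^{-d/2}$ atoms;*
2. *positive symmetric kernels $W_s$ for $s\in\{t/4,t/2\}$, such that $W_s(x,y)\pi(dy)$ and $W_s(x,y)\omega(dy)$ are $s$-steps of order $r$;*
3. *a $t/4$-step $\gamma$ of order $r$ such that, for each atom $w$ of $\omega$, the measure $\gamma_w$ is supported on at most $C$ points of $\mathcal X$.*

*Proof.* **Cells.** Let $\eta<1/4$ and $\rho=\eta\sqrt t$. Take a maximal $\rho$-separated set $\{o_i\}\subset\mathcal M$, which has $O(\rho^{-d})$ points. Let $\hat x$ be the data point nearest to $x$. Put $x$ in the cell $U_i$ if $o_i$ is the net point nearest to $\hat x$. Ties are broken by a fixed ordering. Then $x$ and $\hat x$ lie in the same cell, $\operatorname{dist}(x,\hat x)\le\eta\rho$, and

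$$
B(o_i,\rho/4)\subset U_i\subset B(o_i,2\rho).
$$

Let $\psi$ be a polynomial of degree at most $4r+2$ in normal coordinates at $o_i$. Rescaling and equivalence of norms give

$$
\sup_{B(o_i,3\rho)}\big(|\psi|+\rho|\nabla\psi|\big)\le\frac{C_1}{V(U_i)}\int_{U_i}|\psi|\,dV,\tag{SI.11}
$$

with $C_1$ independent of $\eta$.

Let $\mathcal P_j$ be the space of functions that are polynomials of degree at most $j$ on each cell, in these coordinates. Let $\Pi$ be the orthogonal projection of $L^2(dV)$ onto $\mathcal P_{2r+1}$. By (SI.11), $\sup_{U_i}|\Pi f|\le C_1\sup_{U_i}|f|$. Taylor's theorem then gives

$$
\|f-\Pi f\|_\infty\le C\rho^j\|f\|_{C^j},\qquad0\le j\le2r+2.\tag{SI.12}
$$

**Quadrature.** Suppose $\psi\ge0$ on $\mathcal X\cap U_i$. For $x\in U_i$,

$$
\psi(x)-\tfrac12\psi(\hat x)\ge\tfrac12|\psi(x)|-\tfrac32|\psi(x)-\psi(\hat x)|.
$$

If $3C_1\eta\le1$, then (SI.11) gives $\int_{U_i}(\psi(x)-\frac12\psi(\hat x))\,dV\ge0$. By Farkas' lemma, this linear functional of $\psi$ is a nonnegative combination of evaluations on $\mathcal X\cap U_i$.

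Add back the functional $\frac12\int_{U_i}\psi(\hat x)\,dV$ and sum over $i$. This gives a probability measure $\pi$ with support $\mathcal X$ that agrees with $dV$ on $\mathcal P_{4r+2}$. Carathéodory's theorem gives a measure $\omega$ with the same integrals and boundedly many atoms in each cell.

**Affinities.** Put $W_s=(\Pi\otimes\Pi)\tilde h_s$. By Lemma SI.1, on each $U_i\times U_j$ the kernel $\tilde h_s$ is a constant times $1+O(\eta)$. The projection preserves constants and is bounded cell by cell. We can therefore fix $\eta$ so small that

$$
\tfrac12\tilde h_s\le W_s\le2\tilde h_s,\qquad\tfrac12\tilde h_s\le(I\otimes\Pi)\tilde h_s\le2\tilde h_s.\tag{SI.13}
$$

Let $\mu\in\{\pi,\omega\}$, and let $\tilde H_s$ be the operator with kernel $\tilde h_s$. Exactness on $\mathcal P_{4r+2}$ gives

$$
\int W_s(\cdot,y)\,\Pi f(y)\,d\mu(y)=\Pi\tilde H_s\Pi f.
$$

Taking $f=1$ shows that $W_s\,d\mu$ is Markov. By (SI.12) and Lemma SI.1, up to errors $O(t^{r+1}\|f\|_{C^{2r+2}})$,

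$$
\int W_s(\cdot,y)f(y)\,d\mu(y)\approx\Pi\tilde H_sf\approx\sum_{i\le r}\frac{s^i}{i!}\Pi\Delta^if\approx\sum_{i\le r}\frac{s^i}{i!}\Delta^if.
$$

**Displacements.** Start with $\gamma_w(dz)=W_{t/4}(w,z)\,\omega(dz)$. For each atom $w$, use Carathéodory's theorem to reduce the support to bounded size, preserving the integrals of ambient polynomials of degree at most $2r+2$.

The polynomial $|z-w|^{2r+2}$ has integral $O(t^{r+1})$ by the step property, and the reduction preserves this integral. Every $f$ differs from an ambient polynomial of degree $2r+1$ by at most $C\|f\|_{C^{2r+2}}|z-w|^{2r+2}$. So the reduced kernel is still a $t/4$-step of order $r$. $\square$

### SI.2.4 Proof of Theorem 3.5

Let $G(z,y)=\chi(z)\chi(y)P_z^xP_y^zX(y)\in\mathcal E_x$. Here $\chi$ is a cutoff supported in a convex ball about $x$ and equal to $1$ near $x$, with radii independent of $x$. Put $\mathcal L=\sigma\Delta_z+\frac12\Delta_y$. Let $\Delta_w$ denote restriction to $z=y=w$, followed by the Laplacian in $w$.

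Apply Definition 3.4 in $z$, then in $y$, and then in $w$, discarding terms of order $t^3$ at each stage. This gives

$$
\mathbb EG=G+t\big(\tfrac12\Delta_w+\mathcal L\big)G+t^2\big(\tfrac18\Delta_w^2+\tfrac12\Delta_w\mathcal L+\tfrac12\mathcal L^2\big)G+O(t^3\|X\|_{C^{10}}),\tag{SI.14}
$$

with all terms evaluated at $x$. The same expansion for $1-\chi(z)\chi(y)$ shows that the cutoff costs only $O(t^3\|X\|_\infty)$.

We compute in the radial frame at $x$. There $G(w,w)=X(w)$, $G(x,y)=X(y)$ and $G(z,x)=X(x)$. So the coefficient of $t$ is $\Delta_{\mathcal E}X(x)$, and (SI.5) gives

$$
\Delta_w^2G=\Delta_y^2G=\Delta_{\mathcal E}^2X-\mathcal DX,\qquad\Delta_z^2G=0.
$$

Three mixed terms remain.

First, the radial frame at $w$ shows that $\Delta_yG(w,w)=\Delta_{\mathcal E}X(w)$. Hence $\Delta_w\Delta_yG=\Delta_{\mathcal E}^2X$.

Second, the section $Y(z)=P_w^zX(w)$ satisfies $\nabla Y(w)=0$ and $\Delta_{\mathcal E}Y(w)=0$. Substituting $\partial_jY=-A_jY$ at $w$ in (SI.3) gives

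$$
\Delta_zG(w,w)=(A\cdot A-\operatorname{div}A)(w)\,X(w).
$$

By (SI.4), $\Delta_w\Delta_zG=\mathcal DX$.

Third, $G=e^{\Omega(u,v)}X(v)$, and $\Delta_z\Delta_y$ at $(x,x)$ is the Euclidean operator $\Delta_u\Delta_v$ at the origin. It sees only the Taylor terms of bidegree $(2,2)$. By (SI.6), these are

$$
\Omega_{2,2}(u,v)X+\tfrac16(\nabla_uF)(u,v)\nabla_vX+\tfrac18F(u,v)^2X,
$$

where $\Omega_{2,2}$ is the part of $\Omega$ of that bidegree. The first term is antisymmetric in $u$ and $v$, so it contributes zero. The other two contribute $\frac23J_j\nabla_jX$ and $\frac12F_{ij}F_{ij}X$. Hence $\Delta_z\Delta_yG=\mathcal DX$.

The coefficient of $t^2$ in (SI.14) is therefore

$$
\tfrac18(\Delta_{\mathcal E}^2-\mathcal D)X+\tfrac\sigma2\mathcal DX+\tfrac14\Delta_{\mathcal E}^2X+\tfrac\sigma2\mathcal DX+\tfrac18(\Delta_{\mathcal E}^2-\mathcal D)X
=\tfrac12\Delta_{\mathcal E}^2X+\big(\sigma-\tfrac14\big)\mathcal DX.
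$$

Comparison with the Taylor expansion of $H_tX$ finishes the proof. $\square$

### SI.2.5 Proof of Theorem 3.7

Use Lemma SI.2 with $r=2$, and define the scheme by (2.3). Its size is at most $C_2t^{-d/2}$. Choose $N=\lfloor(m/C_2)^{2/d}\rfloor$, $t=1/N$ and $c_0=\eta^2C_2^{1/d}$.

The functions (2.3) sum to one, and their $\pi$-integrals are $\omega(w)\gamma_w(z)$. Hence $TX(x)=\mathbb E[P_z^xP_y^zX(y)]$, where

$$
w\sim W_{t/2}(x,\cdot)\,\omega,\qquad y\sim W_{t/2}(w,\cdot)\,\pi,\qquad z\sim\gamma_w.\tag{SI.15}
$$

Theorem 3.5 with $\sigma=1/4$ gives

$$
\|TX-H_tX\|_\infty\le Ct^3\|X\|_{C^{10}}.\tag{SI.16}
$$

**The semigroup.** We have

$$
T^N-H_1=\sum_{j=0}^{N-1}T^{N-1-j}(T-H_t)H_{jt}.
$$

The operator $T$ is a contraction, and $\sup_{u\le1}\|H_uX\|_{C^{10}}<\infty$ for smooth $X$. So the error is $O(Nt^3)=O(m^{-4/d})$. This proves assertion 1.

**Flat connections.** Use Lemma SI.2 with the given $r$. For $y$ and $z$ in a fixed small ball about $x$, we have $P_z^xP_y^z=P_y^x$, and $\Delta_{\mathcal E}=\Delta$ in the radial frame. Applying the step property twice to a cutoff shows that $y$ or $z$ leaves the ball with probability $O(t^{r+1})$. Composing the two $t/2$-steps then gives $\|TX-H_tX\|_\infty\le Ct^{r+1}\|X\|_{C^{4r+2}}$. The same telescoping sum gives the rate $m^{-2r/d}$.

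**Absence of spurious eigenvalues.** Return to $r=2$. Let $X_1,X_2,\dots$ be an orthonormal eigenbasis of $L^2(dV)$. We claim that for every $\Lambda\ge1$ and every sufficiently large $n_0$, the space $\mathcal V=\operatorname{span}(X_1,\dots,X_{n_0})$ has the following property when $t$ is small:

$$
\langle X,TX\rangle_\pi\le(1-\Lambda t)\|X\|_\pi^2\qquad\text{whenever }X\perp\mathcal V\text{ in }L^2(\pi).\tag{SI.17}
$$

Suppose $\|X\|_\pi=1$ and $\langle X,(I-T)X\rangle_\pi\le\Lambda t$. It suffices to find $Z\in\mathcal V$ with $\|X-Z\|_\pi<1$.

Embed $\mathcal E$ smoothly and isometrically in a trivial bundle. Then $|P_x^zv-v|\le C\operatorname{dist}(x,z)|v|$. Draw $x\sim\pi$, and then $w,y,z$ by (SI.15). The joint law is symmetric in $x$ and $y$, and

$$
2\langle X,(I-T)X\rangle_\pi=\mathbb E|P_x^zX(x)-P_y^zX(y)|^2.
$$

The step property gives $\mathbb E[\operatorname{dist}(x,z)^2\mid x]\le Ct$. Hence

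$$
\mathbb E|X(x)-X(y)|^2\le C\Lambda t.\tag{SI.18}
$$

Put $\hat W=(I\otimes\Pi)\tilde h_{t/2}$ and $Y(w)=\int\hat W(w,y)X(y)\,d\pi(y)$. The positive measure $\Gamma=\hat W(w,y)\,dV(w)\,d\pi(y)$ has marginals $dV$ and $\pi$.

By (SI.13), $\hat W(w,\cdot)\le CW_{t/2}(w',\cdot)$ whenever $w$ and $w'$ lie in the same cell. Also, $\omega(U_i)=V(U_i)$. So (SI.18) gives

$$
\int|X(y)-Y(w)|^2\,d\Gamma
=\frac12\iiint\hat W(w,x)\hat W(w,y)|X(x)-X(y)|^2\,d\pi(x)\,d\pi(y)\,dV(w)\le C\Lambda t.
$$

Moreover, $|\nabla_w\hat W|\le Ct^{-1/2}\hat W$ and

$$
\nabla Y(w)=\int\nabla_w\hat W(w,y)\,\big(X(y)-Y(w)\big)\,d\pi(y).
$$

It follows that $\|Y\|_{H^1}^2\le C\Lambda$.

Let $\bar Y$ be the fiberwise projection of $Y$ onto $\mathcal E$. Then $\|\bar Y\|_{H^1}^2\le C\Lambda$ and

$$
|X(y)-\bar Y(w)|\le|X(y)-Y(w)|+C\operatorname{dist}(w,y)|X(y)|.
$$

Let $Z$ be the $L^2(dV)$ projection of $\bar Y$ onto $\mathcal V$. For large $n_0$, we have $\|\bar Y-Z\|_{L^2(dV)}^2\le C\Lambda/\lambda_{n_0+1}\le\frac14$. The Lipschitz constant of $Z$ is bounded in terms of $n_0$ and $\Lambda$, and $\int\operatorname{dist}(w,y)^2\hat W(w,y)\,dV(w)\le Ct$ for every $y$. The triangle inequality in $L^2(\Gamma)$ now gives

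$$
\|X-Z\|_\pi\le\tfrac12+C_{n_0,\Lambda}\sqrt t<1.
$$

This proves (SI.17).

**The eigenpairs.** Fix $j$. Take $\Lambda=\lambda_j+1$ and $n_0$ as above, with $\lambda_{n_0}>\lambda_j$. By (SI.12), $\pi$ integrates smooth functions with error $O(t^3)$. The Gram matrix of $X_1,\dots,X_{n_0}$ in $L^2(\pi)$ is therefore $I+O(t^3)$.

Orthonormalize these sections and apply (SI.16). Since $T$ is self-adjoint, it is within $O(t^3)$ in operator norm of

$$
\operatorname{diag}(e^{-t\lambda_1},\dots,e^{-t\lambda_{n_0}})\oplus T',
$$

where $T'$ is the compression of $T$ to $\mathcal V^\perp$. By (SI.17), $T'\le1-\Lambda t\le e^{-t\lambda_j}-t$.

Weyl's inequality gives $\tau_j=e^{-t\lambda_j}+O(t^3)$, so $|N\log\tau_j+\lambda_j|=O(t^2)$. The eigenvalue $e^{-t\lambda_j}$ of the direct sum is separated from the rest of its spectrum by at least $ct$. A unit eigenvector for $\tau_j$ has residual $O(t^3)$ at this eigenvalue, so it lies within $O(t^2)$ of the corresponding eigenspace. Since $t^2\asymp m^{-4/d}$, assertion 2 follows. $\square$

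### SI.2.6 Proof of Proposition 3.6

In the radial frame, $X$ is constant near $x$. Hence $\Delta_{\mathcal E}X(x)=0$, and (SI.5) gives $\Delta_{\mathcal E}^2X(x)=\frac12\sum_{i,j}F_{ij}^2e$. Each $F_{ij}$ is skew-symmetric, and $H_t\chi(x)=1+O(t^3)$. This proves assertion 1. Assertion 2 follows from the identity $P_y^xX(y)=\chi(y)e$.

For assertion 3, the definition in [10] reads $T_{\epsilon,\beta,\alpha}X(x)=\mathbb E[P_z^xP_y^zX(y)]$, where $(z,y)$ has density proportional to

$$
K\big(|x-z|/\sqrt\epsilon\big)\,K\big(|z-y|/\sqrt\epsilon\big)\,f_\epsilon(z)\,g_\epsilon(y).
$$

The factors $f_\epsilon$ and $g_\epsilon$ are sampling densities multiplied by powers of degree functions. After rescaling by powers of $\epsilon$, they converge uniformly to positive continuous functions.

Write $z=\exp_xu$ and $y=\exp_xv$. The kernel $K$ has Gaussian decay. By dominated convergence, $(u,v-u)/\sqrt\epsilon$ converges with all moments to two independent vectors with density $K(|\cdot|)$, each of covariance $(t/\epsilon)I$. By (SI.6) and the orthogonality of the holonomy,

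$$
\Theta(T_{\epsilon,\beta,\alpha})=\tfrac12\,\mathbb E\big[\chi(y)\,|P_z^xP_y^zP_x^ye-e|^2\big]
=\tfrac18\,\mathbb E|F(u,v-u)e|^2+O(\epsilon^{5/2})=\tfrac b8t^2+o(t^2).\qquad\square
$$
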